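# Minimax Eluder-based Regret for Stochastic Contextual MDPs: The Metric Matters

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far the Eluder-based regret bound of Levy et al. (2024) for stochastic Contextual Markov Decision Processes (CMDPs) can be improved. Consider $T$ episodes, $S$ states, $A$ actions, horizon $H$, and a dynamics class of log-cardinality $L$ and metric Eluder dimension $d\ge H$. With known rewards and the Hellinger metric, their bound is $\widetilde O(H^3\sqrt{TSAdL})$. Under mild size conditions and for large enough $T$, we prove that the minimax regret is
$$\widetilde\Theta\Big(H\sqrt{T\,\min\{SA,d\}\,\min\{L,Sd\}}\Big).$$
We also find the Hellinger rate for $d<H$, the rate for total variation, and, when $L\le d$, the rate for the $\ell_2$ norm. The three metrics give different answers. In particular, total variation has a regime with minimax regret $\widetilde\Theta(H(SAd)^{1/4}\sqrt{TL})$. The lower bounds write an error-correcting code into the transition probabilities, which makes the Eluder dimension small while revealing little to the learner.

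## 1 Introduction

In episodic Reinforcement Learning (RL), an agent learns to control an unknown Markov Decision Process (MDP) through repeated trials. Often the environment changes between episodes according to observed side information, such as the profile of a user. Contextual MDPs (Hallak et al., 2015) model this by assigning an MDP to every context. As contexts may never repeat, the agent generalizes across them using a reward class $\mathcal F$ and a dynamics class $\mathcal P$.

Levy et al. (2024) defined the Eluder dimension for general bounded metrics. They proved that their algorithm E-UC³RL has regret $\widetilde O(H^3\sqrt{TSAd\log(|\mathcal F||\mathcal P|)})$, where $d$ bounds the Hellinger Eluder dimension of $\mathcal P$. They left the correct dependence on $H$ and $d$ open.

Later work removed the Eluder assumption (Qian et al., 2024; Levy et al., 2026a). Levy et al. (2026b) then showed that, without it, unknown dynamics cost $\widetilde\Theta(H\sqrt{TSAL})$, where $L=\log|\mathcal P|$. These results do not say how much a bound on $d$ helps, or whether the choice of metric affects the answer. We address both questions.

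**Contributions.** For known rewards, we show that the minimax regret is $\widetilde\Theta(H\min\{T,\sqrt{T\Gamma}\})$, with $\Gamma$ as follows.

| Metric | $\Gamma$ | Restriction beyond (1) below |
|---|---|---|
| Hellinger | $\min\{SA,d\}\min\{L,Sd\}+\min\{H,\sqrt{SAL}\}$ | none |
| Total variation | $\min\{SAL,\ \sqrt{SAd}\,L,\ HdL,\ S^2Ad,\ Sd^2\}$ | $d\ge H$ |
| $\ell_2$ | $\min\{SA,Sd\}\,L$ | $d\ge\max\{H,L\}$ |

For example, take $A=2$, $S=H^2$, $d=L=H$ and large $T$. The three rates are $H^2\sqrt T$, $H^{9/4}\sqrt T$ and $H^{5/2}\sqrt T$, whereas the E-UC³RL bound is $H^5\sqrt T$.

A class of constant Hellinger Eluder dimension can still force regret $\widetilde\Omega(H\sqrt{ST})$. It cannot force more, up to logarithms, however large the class is.

**Comparison with Levy et al. (2026b).** This is the closest work. Its lower bound places no constraint on the Eluder dimension. We obtain the same dynamics lower bound with Hellinger Eluder dimension only $SA$, for all $L\le S^2A$, and determine the rate for the other values of $d$. Their algorithm is oracle-efficient. Ours enumerates the function classes, and serves to show that the lower bounds are tight.

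**The general function approximation literature.** The Eluder dimension is due to Russo and Van Roy (2013). Osband and Van Roy (2014) use it with the $\ell_2$ norm, and Ye et al. (2024) with total variation. Wang et al. (2024) prove a Hellinger-based upper bound whose leading term, in our normalization, is $\widetilde O(H\sqrt{TdL})$, with $d$ measured at the finer scale $(HT)^{-1/2}$.

Thus the upper bounds $H\sqrt{TSAL}$ and $H\sqrt{TdL}$ are not new. Our contributions are the lower bounds, the upper bounds that do not depend on $L$, and the two fourth-root upper bounds.

**Additional Related Work.** Jia et al. (2024) prove contextual bandit lower bounds that involve the Eluder dimension, but not its product with the log-cardinality. Our hard instances start from the tree of Domingues et al. (2021) and place one bandit problem in each context, as in Agarwal et al. (2012) and Levy et al. (2026b). The algorithm uses optimism in expectation over contexts (Levy and Mansour, 2023). Other borrowed tools are credited where they appear.

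## 2 Preliminaries

### 2.1 Episodic Loop-Free MDPs

The states are partitioned into layers $S_0=\{s_0\},S_1,\dots,S_H=\{s_H\}$, and transitions lead from $S_h$ to $S_{h+1}$. We write $S$ for the total number of states, so $H\le S$, and $A$ for the number of actions. Rewards lie in $[0,1]$. A policy maps states to actions.

Logarithms are natural and $T\ge2$. Tildes hide factors polylogarithmic in $S,A,H,T,d$.

### 2.2 Problem Setup: Stochastic CMDPs

The context space is finite but of arbitrary size, and all contexts share the same layers. Let $\mathcal X$ be the set of triples $x=(c,s,a)$ with $s$ nonterminal. For $G\subseteq\{0,\dots,H-1\}$, let $\mathcal X_G$ contain the triples whose layer is in $G$.

A kernel $P$ assigns a next-state distribution $P(x)$ to each $x$, and a reward function $f$ assigns a mean $f(x)$. We write $V^\pi_{f,P}(c)$ for the value of $\pi$ in context $c$, and $V^\star_{f,P}(c)$ for the optimal value.

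In episode $t$, the learner sees a context $c_t$ drawn independently from an unknown distribution $\mathcal D$. It chooses a policy $\pi_t(c_t;\cdot)$, possibly at random, and observes the trajectory and its rewards. Let $x_h^t=(c_t,s_h^t,a_h^t)$. The regret in the true model $(f_\star,P_\star)$ is
$$\mathcal R_T=\sum_{t=1}^T\Big(V^\star_{f_\star,P_\star}(c_t)-V^{\pi_t}_{f_\star,P_\star}(c_t)\Big).$$

### 2.3 Metric Eluder Dimension

We consider the metrics
$$D_{\rm H}(p,q)=\|\sqrt p-\sqrt q\|_2,\qquad D_{\rm TV}(p,q)=\tfrac12\|p-q\|_1,\qquad D_2(p,q)=\|p-q\|_2 .$$
They satisfy $D_2/\sqrt2\le D_{\rm TV}\le D_{\rm H}$ and $D_{\rm H}^2\le2D_{\rm TV}\le2$.

**Definition 2.1** (Levy et al., 2024). A point $x$ is $(D,\xi)$-*independent* of $x_1,\dots,x_j$ if some $P,P'\in\mathcal P$ satisfy
$$\sum_{i\le j}D^2(P(x_i),P'(x_i))\le\xi^2<D^2(P(x),P'(x)).$$
The dimension $d_{\rm E}(\mathcal P,D,\alpha)$ is the largest length of a sequence whose $i$-th point is $(D,\xi_i)$-independent of its predecessors for some $\xi_i\ge\alpha$.

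As in that paper, we set $\alpha=T^{-1/2}$. The next two lemmas assume $d_{\rm E}(\mathcal P,D,\alpha)\le d$ (proofs in Appendix A). The first is the counting argument of Russo and Van Roy (2013). The second is a metric analogue of the relation between Eluder dimension and cardinality studied by Hanneke (2024).

**Lemma 2.2** (Counting). *Let $x_j\in\mathcal X$ and $Q_j,P_\star\in\mathcal P$ satisfy $\sum_{i<j}D^2(Q_j(x_i),P_\star(x_i))\le b$ for all $j$. Then $z_j=D(Q_j(x_j),P_\star(x_j))$ satisfies*
$$\sum_jz_j^2\,\mathbb I[z_j>\alpha]\le2d+db(1+\log2T).$$

**Lemma 2.3** (Cells). *Let $D\in\{D_{\rm H},D_{\rm TV}\}$, and suppose $|S_{h+1}|\le w$ for all $h\in G$. Then $\mathcal P$ has a partition into at most $(1+wdT)^{wd}$ cells such that kernels in the same cell are within distance $\alpha$ at every $x\in\mathcal X_G$.*

### 2.4 Function Class Assumptions

The learner knows finite classes $\mathcal F\ni f_\star$ and $\mathcal P\ni P_\star$, where $\log|\mathcal P|\le L$ and $d_{\rm E}(\mathcal P,D,\alpha)\le d$ for an integer $d$. The minimax regret caused by the dynamics is
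$$\mathfrak R_D=\sup_{\text{problems with }|\mathcal F|=1}\ \inf_{\text{learners}}\ \sup_{\mathcal D,\,P_\star\in\mathcal P}\mathbb E[\mathcal R_T].$$
Here a problem consists of a context space, layers and classes with the given parameters. Learners are computationally unrestricted.

With $C_0=800$, we assume throughout that
$$A\ge2,\quad d\ge128,\quad L\ge\log(SA),\quad H\ge C_0\log S,\quad S\ge C_0\big(H+\log(SAd)\big).\tag{1}$$

## 3 Construction, Algorithm and Main Results

**The hard class.** Let $\iota=\log(SAd)$. Choose a positive integer $k$ with $k=1$ or $k\le H/(C_0\iota)$. Let $W$ be the largest power of two not exceeding $S/(12k)$, and let $K=WA$. By (1), $W\ge\lceil32\iota\rceil$ and $K\ge64$. Choose integers $m\in[32\iota,W]$ and $n\in[1,T]$, and reals $\epsilon,\eta\in[0,1/80]$.

Contexts are uniform on $[n]$. The MDP has $k$ consecutive *stages*, a *winning chain* and a *losing chain*. Each chain has one state in each of the layers $1,\dots,H-1$ and leads deterministically to $s_H$. The reward is 1 on the winning chain in layers $h\ge\lfloor H/2\rfloor$, and 0 elsewhere.

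Each stage begins with a deterministic binary tree with $W$ leaves. Action 1 goes left, and all other actions go right. The first tree is rooted at $s_0$. The $K$ leaf-action pairs of a stage are its *arms*, and the corresponding $nkK$ triples are the *pull points*.

The layer after the leaves contains $W$ winning states, $W$ losing states, and $2m$ *label states* $(l,\pm)$, $l\in[m]$. Winning and losing states lead to their respective chains. All label states lead to the root of the next stage, or to the losing chain after stage $k$.

There is one kernel $P_\theta$ for each $\theta\in[K]^n$. In context $c$, arm $\theta_c$ is *good* in every stage. Each pull point $x$ also carries a *watermark* $y_\theta(x)\in\{\pm1\}^m$, chosen in Lemma 4.1. Let $\chi=1$ if the arm of $x$ is good, and $\chi=0$ otherwise. With $\rho=1-1/(2k)$, the distribution $P_\theta(x)$ assigns probability
$$\frac{1+\epsilon\chi}{4kW}\ \text{ to each winning state},\qquad \frac{1-\epsilon\chi}{4kW}\ \text{ to each losing state},\qquad \frac{\rho\,(1\pm\eta\,y_\theta(x)_l)}{2m}\ \text{ to }(l,\pm).$$

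The stages occupy $k(\log_2W+2)\le H/2$ layers. At most $6kW+2H\le S$ states are used, and we pad with unreachable states on which all kernels agree. The watermark has no effect on any value.

**The algorithm.** We form confidence sets from pairwise tests. For distributions $p,q$, define
$$\phi_{p,q}=\frac{\sqrt q-\sqrt p}{\sqrt q+\sqrt p}\quad\text{for }D_{\rm H},\qquad \phi_{p,q}=\tfrac12D_{\rm TV}(p,q)\operatorname{sign}(q-p)\quad\text{for }D_{\rm TV},$$
with $0/0=0$. The first is the test function of Baraud and Birgé (2018). The second is a weighted Scheffé test.

A *block* consists of a set of layers $G$, a metric $D'\in\{D_{\rm H},D_{\rm TV}\}$, and a partition of $\mathcal P$ into cells of $D'$-diameter at most $\delta\in\{0,\alpha\}$ at every $x\in\mathcal X_G$. Let $\mathcal N$ contain one representative of each cell, and set $B=\log(|\mathcal N|T)+HT\delta^2$. For $U,U'\in\mathcal N$, let
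$$\Psi_t(U,U')=\sum_{i<t}\sum_{h\in G}\Big(\phi^i_h(s^i_{h+1})-\langle U(x^i_h),\phi_h^i\rangle\Big),\qquad\phi^i_h=\phi_{U(x_h^i),U'(x_h^i)} .$$
A kernel with representative $U$ *passes* the block at time $t$ if
$$\Psi_t(U,U')\le\frac14\sum_{i<t}\sum_{h\in G}D'^2\big(U(x^i_h),U'(x^i_h)\big)+16B\qquad\text{for all }U'\in\mathcal N.\tag{2}$$

The learner selects one of three configurations in advance, according to the parameters.

- **(I)** One Hellinger block with all layers and singleton cells. Here $B=\widetilde O(L)$.
- **(II)** For $D=D_{\rm H}$: one Hellinger block with all layers and the cells of Lemma 2.3. Here $B=\widetilde O(Sd)$.
- **(III)** For $D=D_{\rm TV}$ and $d\ge H$: one total variation block for each nonempty $G_w=\{h:w/2<|S_{h+1}|\le w\}$, $w=1,2,4,\dots$, with the cells of Lemma 2.3. Here $B=\widetilde O(wd)$ and $|G_w|\le2S/w$.

Rewards get one further block, with all layers, singleton cells and the metric $D_{\rm TV}$. In it, $f(x)$ is viewed as a Bernoulli distribution. A coin whose bias is the observed reward plays the role of the next state.

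> **Algorithm 1: Optimism with Pairwise Tests.** For $t=1,\dots,T$:
> 1. Among the pairs $(f,P)$ that pass all blocks, choose $(f_t,P_t)$ maximizing $\sum_{i<t}V^\star_{f,P}(c_i)$. If none passes, choose any pair.
> 2. Let $\pi_t$ be an optimal context-dependent policy for $(f_t,P_t)$.
> 3. Observe $c_t$ and play $\pi_t(c_t;\cdot)$.

We outline the proofs of our two main results in Section 4 and complete them in Appendix B.

**Theorem 3.1** (Hellinger distance). *Under (1), $\mathfrak R_{D_{\rm H}}=\widetilde\Theta(H\min\{T,\sqrt{T\Gamma_{\rm H}}\})$, where*
$$\Gamma_{\rm H}=\min\{SA,d\}\min\{L,Sd\}+\min\{H,\sqrt{SAL}\}.$$

**Theorem 3.2** (Total variation and $\ell_2$). *Assume (1) and $d\ge H$. Then $\mathfrak R_{D_{\rm TV}}=\widetilde\Theta(H\min\{T,\sqrt{T\Gamma_{\rm TV}}\})$, where*
$$\Gamma_{\rm TV}=\min\{SAL,\ \sqrt{SAd}\,L,\ HdL,\ S^2Ad,\ Sd^2\}.$$
*If also $L\le d$, then $\mathfrak R_{D_2}=\widetilde\Theta(H\min\{T,\sqrt{T\Gamma_2}\})$, where $\Gamma_2=\min\{SA,Sd\}L$.*

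For a general reward class, Algorithm 1 attains these upper bounds with the additive term $\widetilde O(\sqrt{HSAT\log|\mathcal F|})$.

The second term of $\Gamma_{\rm H}$ comes from differences between kernels that lie below the scale $T^{-1/2}$. It matters only when $d<H$. For every other term, the hard class has Eluder dimension at most $d$ *at all scales*.

## 4 Analysis

The argument has five steps:

1. Bound the Eluder dimension of the hard class.
2. Bound the regret on this class from below.
3. Derive confidence bounds for Algorithm 1.
4. Reduce its regret to one-step prediction errors.
5. Choose the parameters and match the bounds.

### A Key Technical Challenge

The usual way to obtain the factor $L$ is to combine $n\approx L$ independent $K$-armed problems. This makes the Eluder dimension about $nK$, which is too large.

The watermark solves this problem. It slightly separates every two kernels at almost every pull point. After $d$ distinct points, the accumulated squared separation is at least the squared distance at any single point, so no independent point remains. However, one observation of the watermark carries at most $\eta^2$ nats, while the learner needs about $n$.

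The watermark also couples the contexts, since changing one coordinate of $\theta$ changes it everywhere. We therefore remove it by a change of measure and prove an exponential moment bound for the decoupled problem.

### Step 1: Bounding the Eluder Dimension

Define $\gamma=1$ for $D_{\rm H}$, $\gamma=k$ for $D_{\rm TV}$, and $\gamma=W/m$ for $D_2$. This factor measures how much the metric discounts changes to rare outcomes.

**Lemma 4.1** (Watermark). *Suppose $n\log K\le dm/64$ and $\eta^2=128\epsilon^2/(k\gamma d)$. Then the watermarks can be chosen so that $d_{\rm E}(\{P_\theta\},D,\xi)\le d$ for every $\xi\ge0$.*

### Step 2: Bounding the Regret from Below

**Lemma 4.2** (Hardness). *Suppose $\epsilon^2\le nK/(6400T)$ and $\eta^2\le n/(50kT)$. For any watermarks and any learner, a uniformly random $\theta$ gives $\mathbb E[\mathcal R_T]\ge H\epsilon T/64$.*

### Step 3: Constructing Confidence Bounds

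Let $\mathbb E_{\pi,c}$ denote expectation over a trajectory of $\pi$ in context $c$ under $P_\star$. Let $\mathbb E_c$ denote expectation over $c\sim\mathcal D$.

**Lemma 4.3** (Test guarantees). *Fix a block. With probability at least $1-2/T$, the following holds for all $t\le T$. The true kernel passes. For every passing $P$, the function $g(x)=D'(P(x),P_\star(x))\,\mathbb I[x\in\mathcal X_G]$ satisfies*
$$\sum_{i<t}\sum_hg^2(x_h^i)\le136B,\qquad\sum_{i<t}\mathbb E_c\,\mathbb E_{\pi_i,c}\min\Big\{1,\sum_hg^2(x_h)\Big\}\le268B .$$

The first inequality lets us use the Eluder dimension. The second lets us use counterfactual counts, in the spirit of Xu and Zeevi (2020), Xie et al. (2023) and Levy et al. (2026b).

**Lemma 4.4** (Eluder bound). *Fix a dynamics block with $D\le\sqrt2D'$, and let*
$$z_{t,h}=D\big(P_t(x_h^t),P_\star(x_h^t)\big),\qquad Z_t=\min\Big\{1,\sum_{h\in G}z_{t,h}^2\,\mathbb I[z_{t,h}>\alpha]\Big\}.$$
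*Then $\mathbb E\sum_tZ_t=\widetilde O(dB)$.*

**Lemma 4.5** (Count bound). *Fix a block, and let $g_t$ be the function $g$ for $P=P_t$. There is $\beta\ge1$ with $\beta=\widetilde O(B)$ such that, for every $\lambda\ge1$, one can mark some episodes as* exceptional *and some steps as* fresh *with the following properties.*

1. *The expected number of exceptional episodes is at most $T\beta/\lambda$.*
2. *The expected number of fresh steps is at most $3SA\lambda$.*
3. *The expected sum of $g_t(x_h^t)$ over non-fresh steps of non-exceptional episodes is at most $J=\sqrt{12SAT\beta\log T}$.*

Lemmas 4.3 and 4.5 hold for the reward block as well, with the same proofs.

### Step 4: Establishing Optimism

As in Wang et al. (2024), we use a total variance bound to save horizon factors. A stopping time removes the lower-order terms.

**Lemma 4.6** (Stopped value difference). *Fix $c,f,\pi$ and kernels $P,P'$. Let $v$ be the state-value function of $\pi$ under $(f,P)$, divided by $H$. Along a trajectory of $\pi$ under $P'$, define*
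$$e_h=|\langle P(x_h)-P'(x_h),v\rangle|,\qquad\sigma_h^2=\operatorname{Var}_{P'(x_h)}(v).$$
*Let $\tau$ be the first $h$ with $\sum_{j<h}e_j\ge1$ or $h=H$, and let $\mathcal E=\sum_{h<\tau}e_h$. Then*
$$\mathcal E\le2,\qquad|V^\pi_{f,P}(c)-V^\pi_{f,P'}(c)|\le2H\,\mathbb E[\mathcal E],\qquad\mathbb E\sum_{h<\tau}\sigma_h^2\le7 .$$
*Moreover, with distances taken between $P(x_h)$ and $P'(x_h)$,*
$$e_h\le\min\{D_{\rm TV},\ 2\sigma_hD_{\rm H}+D_{\rm H}^2\}.\tag{3}$$

Let $\mathcal E_t$ be the variable $\mathcal E$ of episode $t$, for $(f,\pi,P,P')=(f_t,\pi_t,P_t,P_\star)$. Put $\Delta=\mathbb E\sum_t\mathcal E_t$.

**Lemma 4.7** (Optimism). *Let $\Lambda=L$ in configuration (I), and $\Lambda=Sd$ in (II) and (III). Algorithm 1 satisfies*
$$\mathbb E[\mathcal R_T]\le2H\Delta+\widetilde O\Big(H\sqrt{T\Lambda}+\sqrt{HSAT\log|\mathcal F|}\Big).$$

### Step 5: Deriving the Regret Bounds

Lemmas 4.1 and 4.2 give the lower bound $\widetilde\Omega(H\min\{T,\sqrt{T\Gamma}\})$ with
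$$\Gamma=\min\{SA/k,\ \gamma d\}\cdot\min\{L,\ dm\}.\tag{4}$$
For total variation, $\gamma=k$. More stages allow a weaker watermark but leave fewer arms per stage. Balancing $SA/k$ and $kd$ produces $\sqrt{SAd}$.

In the upper bound, the same quantity arises by interpolating between the two estimates in (3). We control the first by Lemma 4.4 and the second by Lemma 4.5. Appendix B.5 treats all cases.

## 5 Discussion and Conclusion

For $d\ge H$, the product $SA\cdot d$ in the bound of Levy et al. (2024) can be replaced by $\min\{SA,d\}$, the log-cardinality can be capped at $Sd$, and $H^3$ can be replaced by $H$. No further polynomial improvement of the dynamics term is possible. Their choice of the Hellinger metric has statistical value: the same dimension bound in total variation or $\ell_2$ permits polynomially harder problems.

We have not determined the $\ell_2$ rate for $L>d$, or the total variation and $\ell_2$ rates for $d<H$. It also remains open whether all our rates are attainable with polynomially many offline oracle calls.

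## References

- Agarwal, Dudík, Kale, Langford and Schapire (2012). Contextual bandit learning with predictable rewards. AISTATS.
- Baraud and Birgé (2018). Rho-estimators revisited: General theory and applications. Annals of Statistics.
- Domingues, Ménard, Kaufmann and Valko (2021). Episodic reinforcement learning in finite MDPs: Minimax lower bounds revisited. ALT.
- Drucker (2012). Improved direct product theorems for randomized query complexity. Computational Complexity.
- Hallak, Di Castro and Mannor (2015). Contextual Markov decision processes. arXiv:1502.02259.
- Hanneke (2024). The star number and eluder dimension: Elementary observations about the dimensions of disagreement. COLT.
- Jia, Qian, Rakhlin and Wei (2024). How does variance shape the regret in contextual bandits? arXiv:2410.12713.
- Levy, Cassel, Cohen and Mansour (2024). Eluder-based regret for stochastic contextual MDPs. ICML; arXiv:2211.14932.
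- Levy and Mansour (2023). Optimism in face of a context: Regret guarantees for stochastic contextual MDP. AAAI.
- Levy, Rosenberg, Cohen and Mansour (2026a). Near-optimal regret for policy optimization in contextual MDPs with general offline function approximation. arXiv:2602.13706.
- Levy, Rosenberg, Cohen and Mansour (2026b). Towards minimax optimal regret bounds for stochastic contextual MDPs. arXiv:2612.39355.
- Osband and Van Roy (2014). Model-based reinforcement learning and the eluder dimension. NeurIPS.
- Qian, Hu and Simchi-Levi (2024). Offline oracle-efficient learning for contextual MDPs via layerwise exploration-exploitation tradeoff. NeurIPS.
- Russo and Van Roy (2013). Eluder dimension and the sample complexity of optimistic exploration. NeurIPS.
- Wang, Zhou, Lui and Sun (2024). Model-based RL as a minimalist approach to horizon-free and second-order bounds. arXiv:2408.08994.
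- Xie, Foster, Bai, Jiang and Kakade (2023). The role of coverage in online reinforcement learning. ICLR.
- Xu and Zeevi (2020). Upper counterfactual confidence bounds: A new optimism principle for contextual bandits. arXiv:2007.07876.
- Ye, He, Gu and Zhang (2024). Towards robust model-based reinforcement learning against adversarial corruption. arXiv:2402.08991.

## Appendix A: Metric Eluder Dimension

**Proof of Lemma 2.2.** Fix $\xi\ge\alpha$, and let $M(\xi)$ count the indices with $z_j>\xi$. Process these indices in order. Place $x_j$ in the first bucket on which the squared distances between $Q_j$ and $P_\star$ sum to at most $\xi^2$.

At most $b/\xi^2$ buckets can reject a point. Within a bucket, every point is $(D,\xi)$-independent of its predecessors. Hence $M(\xi)\le d(b/\xi^2+1)$, and
$$\sum_jz_j^2\,\mathbb I[z_j>\alpha]=\alpha^2M(\alpha)+\int_{\alpha^2}^2M(\sqrt u)\,du\le2d+db(1+\log2T).\qquad\square$$

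**Proof of Lemma 2.3.** Build a sequence in $\mathcal X_G$ by appending $(D,\alpha)$-independent points for as long as possible. It ends with at most $d$ points $x_j$. Group the kernels by the integers $\lfloor wdT\,P(s'\mid x_j)\rfloor$. This gives at most $(1+wdT)^{wd}$ cells.

Two kernels in one cell satisfy $D^2\le\|P(x_j)-P'(x_j)\|_1\le1/(dT)$ at each $x_j$, so their squared distances sum to at most $\alpha^2$. No point of $\mathcal X_G$ is independent of the sequence, so they are within distance $\alpha$ throughout $\mathcal X_G$. $\square$

## Appendix B: Proofs

### B.1 Eluder Dimension of the Hard Class (Step 1)

**Proof of Lemma 4.1.**

*The code.* Since $n\le dS$ and $kK\le SA$, the number $M=nkK$ of pull points satisfies $\log M\le2\iota\le m/16$. Draw all watermark bits independently and uniformly.

For $\theta\ne\theta'$, call a pull point *close* if their watermarks there differ in fewer than $m/4$ bits. By Hoeffding's inequality, this has probability at most $e^{-m/8}$. Let $r=\lceil d/2\rceil$. The probability that some pair has $r$ close points is strictly less than
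$$K^{2n}M^re^{-rm/8}\le\exp(2n\log K-rm/16)\le1 .$$
Fix watermarks for which every pair has fewer than $d/2$ close points.

*Distances.* At a pull point, let $\mu$ be the squared distance caused by flipping all $m$ bits with $\chi$ fixed. Let $\nu$ be the squared distance caused by flipping only $\chi$. Using $\rho\ge1/2$, direct computation gives:

| Metric | $\mu$ | $\nu$ |
|---|---|---|
| $D_{\rm H}$ | $\rho(\sqrt{1+\eta}-\sqrt{1-\eta})^2\ge\eta^2/2$ | $\le\epsilon^2/(2k)$ |
| $D_{\rm TV}$ | $\rho^2\eta^2\ge\eta^2/4$ | $\epsilon^2/(16k^2)$ |
| $D_2$ | $2\rho^2\eta^2/m\ge\eta^2/(2m)$ | $\epsilon^2/(8k^2W)$ |

In every case, the choice of $\eta$ gives $\nu\le\mu d/128$. Since $d\ge128$, the squared distance between two kernels at any point is at most $2\mu+2\nu\le\mu d/32$. At a pull point that is not close, it is at least $\mu/16$.

*The dimension.* Suppose each of $x_1,\dots,x_{d+1}$ is independent of its predecessors at some scale. For each $i$, some pair then has a squared distance at $x_i$ strictly larger than its sum over the predecessors. Thus the $x_i$ are distinct. They are also pull points, because all kernels agree elsewhere.

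Consider the pair for $i=d+1$. More than $d/2$ of the predecessors are not close, so their sum is at least $\mu d/32$. The squared distance at $x_{d+1}$ cannot exceed this, a contradiction. $\square$

### B.2 Regret on the Hard Class (Step 2)

**Proof of Lemma 4.2.**

*Counting bad arms.* A policy determines arms $j_1,\dots,j_k$, which it *plans* to pull if it reaches the corresponding stages. Stage $i$ is reached with probability $\rho^{i-1}\ge1/2$, whichever arms are chosen. A win pays $\lceil H/2\rceil$. Hence the regret of an episode with context $c$ is at least
$$\frac{H\epsilon}{16k}\,\#\{i:j_i\ne\theta_c\}.\tag{5}$$

Let $u=\lceil2T/n\rceil\le3T/n$. Call an episode *counted* if it is among the first $u$ with its context. By Markov's inequality, each episode is counted with probability at least $1/2$.

Let $Y_c\in[0,1]$ be the number of good arms planned in the counted episodes of context $c$, divided by $ku$. It suffices to prove
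$$\mathbb E\sum_cY_c\le n/12.\tag{6}$$
Indeed, the expected number of bad planned arms is then at least $kT/2-kun/12\ge kT/4$, and (5) gives the lemma.

Let $\mathbb P$ be the joint law of $\theta$ and the interaction. Let $\mathbb Q$ be that law for the same learner when $\eta$ is replaced by 0.

*One context without a watermark.* Consider any deterministic strategy for a fixed number of episodes with a single context. Let $Y^{(j)}$ be the number of times it plans arm $j$ in the counted episodes, divided by $ku$. Let $\mathbb Q_j$ be the law of these episodes when $j$ is good, and $\mathbb Q_0$ their law when no arm is good.

A pull of arm $j$ contributes divergence $-\frac1{4k}\log(1-\epsilon^2)\le\epsilon^2/(2k)$, and other steps contribute none. Thus
$$\mathrm{KL}(\mathbb Q_0\|\mathbb Q_j)\le\tfrac12u\epsilon^2\,\mathbb E_0Y^{(j)}.$$
Since $\sum_jY^{(j)}\le1$, the inequalities of Pinsker and Jensen give
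$$\frac1K\sum_j\mathbb E_jY^{(j)}\le\frac1K+\frac\epsilon2\sqrt{\frac uK}\le\frac1{32}.$$
As $e^y\le1+2y$ on $[0,1]$, every single-context strategy has $\mathbb E\,e^{Y_c}\le e^{1/16}$.

*All contexts without a watermark.* We use a direct product argument in the spirit of Drucker (2012). Condition on the context sequence and the learner's internal randomness. Under $\mathbb Q$, the posterior of $\theta$ is a product over contexts. Its $c$-th factor depends only on the policies and trajectories recorded in context $c$.

Given that record, let $\Phi_c$ be the largest posterior expectation of $e^{Y_c}$ attainable by a single-context strategy for the remaining episodes of $c$. Initially $\Phi_c\le e^{1/16}$. An episode changes only one factor $\Phi_c$. By maximality, it does not increase that factor in conditional expectation, whichever policy is played.

Hence $\prod_c\Phi_c$ is a supermartingale. Its final value is the posterior expectation of $\exp(\sum_cY_c)$, so
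$$\mathbb E_{\mathbb Q}\exp\Big(\sum_cY_c\Big)\le e^{n/16}.$$

*Restoring the watermark.* At a pull point, the KL divergence from the watermarked distribution to its unwatermarked version is at most their $\chi^2$ divergence, which is $\rho\eta^2$. The chain rule gives $\mathrm{KL}(\mathbb P\|\mathbb Q)\le kT\eta^2\le n/50$. By the Donsker–Varadhan inequality,
$$\mathbb E_{\mathbb P}\sum_cY_c\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\log\mathbb E_{\mathbb Q}\,e^{\sum_cY_c}\le\frac n{50}+\frac n{16}\le\frac n{12}.$$
This proves (6). $\square$

### B.3 Confidence Bounds (Step 3)

**Proof of Lemma 4.3.** Both test functions satisfy $|\phi_{p,q}|\le1$, $\phi_{q,p}=-\phi_{p,q}$ and $\langle q-p,\phi_{p,q}\rangle=D'^2(p,q)$.

Write $z=D'(p,q)$ and $\phi=\phi_{p,q}$. If $D'(r,p)\le\delta$, then
$$\langle r,\phi^2\rangle\le(z+\delta)^2,\qquad|\langle r-p,\phi\rangle|\le\delta(2z+\delta)\le z^2/8+9\delta^2.\tag{7}$$
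For total variation, this follows from $|\phi|\le z/2$. For Hellinger distance, $\|\sqrt p\,\phi\|_2\le z$, so $\|\sqrt r\,\phi\|_2\le z+\delta$. Then apply Cauchy–Schwarz to $\langle\sqrt r-\sqrt p,(\sqrt r+\sqrt p)\phi\rangle$.

*The truth passes.* Let $U$ represent $P_\star$. Fix $U'\in\mathcal N$, and write $z_h^i=D'(U(x_h^i),U'(x_h^i))$. Sums below range over $i<t$ and $h\in G$.

The variables $\phi_h^i(s^i_{h+1})-\langle P_\star(x_h^i),\phi_h^i\rangle$ are martingale differences bounded by 2. By (7), their conditional variances are at most $2(z_h^i)^2+2\delta^2$. Scale them by $1/16$, use $e^y\le1+y+y^2$ for $|y|\le1$, and apply Ville's inequality. With probability at least $1-1/(|\mathcal N|T)$, for all $t$ their sum is at most
$$\tfrac18\sum\big((z_h^i)^2+\delta^2\big)+16\log(|\mathcal N|T).$$
Adding the bias bound in (7) gives (2). A union bound over $U'$ shows that $P_\star$ always passes, with probability at least $1-1/T$.

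*The first inequality.* Suppose $P$ also passes and has representative $U'$. By antisymmetry,
$$\sum(z_h^i)^2=\Psi_t(U,U')+\Psi_t(U',U)\le\tfrac12\sum(z_h^i)^2+32B .$$
So $\sum(z_h^i)^2\le64B$. The triangle inequality gives $g^2(x_h^i)\le2(z_h^i)^2+8\delta^2$, which yields $136B$.

*The second inequality.* For fixed $U'$, let $I_i=\min\{1,\sum_{h\in G}(z_h^i)^2\}$. Let $\bar I_i$ be its expectation given the history before episode $i$. Since $e^{-y}\le1-y/2$ on $[0,1]$, the process $\exp(\sum_{i<t}(\bar I_i/2-I_i))$ is a supermartingale. With probability at least $1-1/T$, for all $t$ and $U'$,
$$\sum_{i<t}\bar I_i\le2\sum_{i<t}I_i+2\log(|\mathcal N|T).$$
For a passing $U'$, this is at most $130B$. The same triangle inequality now gives $260B+8HT\delta^2\le268B$. $\square$

Call the intersection of these events over all blocks the *good event*. It fails with probability $O(\log S)/T$.

**Proof of Lemma 4.4.** In episode $t$, go through the steps $h\in G$ with $z_{t,h}>\alpha$. Keep a step if the squares of the steps already kept in that episode sum to less than 1. The kept squares then sum to at least $Z_t$.

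On the good event, the concatenation of all kept steps satisfies the hypothesis of Lemma 2.2 with $b=272B+1$. Off the good event, use $\sum_tZ_t\le T$. $\square$

**Proof of Lemma 4.5.** For $x=(c,s,a)$, let $q_t(x)$ be the probability that $\pi_t$ visits $(s,a)$ in context $c$ under $P_\star$. Define
$$N_t(x)=\sum_{i<t}q_i(x),\qquad b_t(c)=\sum_{i<t}\mathbb E_{\pi_i,c}\min\Big\{1,\sum_hg_t^2(x_h)\Big\}.$$
The context $c_t$ is independent of the past, and $b_t\le T$. So Lemma 4.3 gives $\mathbb E\,b_t(c_t)\le\beta$ with $\beta=268B+O(\log S)$.

Call episode $t$ exceptional if $b_t(c_t)>\lambda$. Call a step fresh if $N_t(x_h^t)<2\lambda$. Claim 1 is Markov's inequality. Claim 2 holds because, for every $x$,
$$\sum_tq_t(x)\,\mathbb I[N_t(x)<2\lambda]\le2\lambda+1 .$$

For claim 3, fix $t,c$ with $b_t(c)\le\lambda$. Define $\widetilde N_t(x)$ like $N_t(x)$, but count a visit only if $g_t^2$ sums to less than 1 over the earlier steps of that trajectory. As $g_t^2\le2$, summing over the triples of context $c$ gives
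$$\sum_x\widetilde N_t(x)g_t^2(x)\le3b_t(c).$$
A visit is omitted only when the full sum along its trajectory is at least 1. Hence $N_t(x)-\widetilde N_t(x)\le b_t(c)\le\lambda$. It follows that $N_t(x)\le2\widetilde N_t(x)$ whenever $N_t(x)\ge2\lambda$, and so
$$\sum_{x:\,N_t(x)\ge2\lambda}N_t(x)g_t^2(x)\le6b_t(c).$$
Also, for every $x$,
$$\sum_{t:\,N_t(x)\ge2}\frac{q_t^2(x)}{N_t(x)}\le2\sum_{t:\,N_t(x)\ge2}\log\frac{N_{t+1}(x)}{N_t(x)}\le2\log T .$$
Write $q_tg_t=(q_t/\sqrt{N_t})(\sqrt{N_t}\,g_t)$. Cauchy–Schwarz over episodes, state-action pairs, the context and the history bounds the sum in claim 3 by $\sqrt{2SA\log T}\sqrt{6T\beta}=J$. $\square$

### B.4 Optimism (Step 4)

**Proof of Lemma 4.6.** Since $v\in[0,1]$, we have $e_h\le D_{\rm TV}\le1$, and hence $\mathcal E\le2$.

For the other half of (3), put $p=P(x_h)$ and $p'=P'(x_h)$, and write
$$p-p'=2\sqrt{p'}(\sqrt p-\sqrt{p'})+(\sqrt p-\sqrt{p'})^2 .$$
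Take the inner product with $v-\langle p',v\rangle$ and apply Cauchy–Schwarz to the first term.

Unrolling the Bellman equations up to the stopping time $\tau$ gives
$$|V^\pi_{f,P}(c)-V^\pi_{f,P'}(c)|/H\le\mathbb E[\mathcal E]+\Pr(\tau<H)\le2\,\mathbb E[\mathcal E],$$
because $\tau<H$ implies $\mathcal E\ge1$.

Finally, let $\bar v_h=\langle P'(x_h),v\rangle$. The Bellman equation gives $v(s_h)-\bar v_h\le1/H+e_h$, so $v(s_h)^2-\bar v_h^2\le2(1/H+e_h)$. Therefore
$$\sigma_h^2\le\mathbb E[v(s_{h+1})^2\mid s_h]-v(s_h)^2+2(1/H+e_h).$$
Summing over $h<\tau$ and taking expectations gives at most $1+2(1+2)=7$. $\square$

**Proof of Lemma 4.7.** The common refinement of the dynamics partitions has $\exp(\widetilde O(\Lambda))$ cells. In (III), this uses that the widths $w$ sum to at most $4S$.

Let $\omega$ be the largest difference between $V^\star_{f,P}(c)$ and $V^\star_{f,P'}(c)$ for $P,P'$ in one cell. In (I), $\omega=0$. Lemma 4.6 gives $\omega=O(H\sqrt{H/T})$ in (II), and $\omega\le2H^2/\sqrt T$ in (III). Since $H\le S$, and $H\le d$ in (III), we always have $T\omega=O(H\sqrt{T\Lambda})$.

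Apply Hoeffding's inequality to each $f$ and one kernel per cell. With probability at least $1-1/T$, for all $2\le t\le T$ and all $(f,P)$,
$$\Big|\frac1{t-1}\sum_{i<t}V^\star_{f,P}(c_i)-\mathbb E_cV^\star_{f,P}(c)\Big|\le2\omega+\widetilde O\Big(H\sqrt{(\Lambda+\log|\mathcal F|)/t}\Big).$$
On the good event, the true pair is a candidate in Algorithm 1. Thus
$$\mathbb E[\mathcal R_T]\le\mathbb E\sum_t\Big(V^{\pi_t}_{f_t,P_t}(c_t)-V^{\pi_t}_{f_\star,P_\star}(c_t)\Big)+\widetilde O\Big(H\sqrt{T(\Lambda+\log|\mathcal F|)}\Big).$$
By Lemma 4.6, the first term is at most $2H\Delta+\mathbb E\sum_{t,h}|f_t-f_\star|(x_h^t)$.

The reward error vanishes when $|\mathcal F|=1$. Otherwise, Lemma 4.5 for the reward block bounds it by $HT\beta/\lambda+3SA\lambda+J$, with $\beta=\widetilde O(\log|\mathcal F|)$. Take $\lambda=\sqrt{HT\beta/(SA)}$. If this is below 1, the trivial bound $HT\le\sqrt{HSAT}$ suffices. Finally, $H\sqrt{T\log|\mathcal F|}\le\sqrt{HSAT\log|\mathcal F|}$. $\square$

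### B.5 Regret Bounds (Step 5)

**Proof of the lower bounds in Theorems 3.1 and 3.2.** Given a real $\kappa\in[1,H]$, take $k=\max\{1,\lfloor\kappa/(C_0\iota)\rfloor\}$. Then $k=\widetilde\Theta(\kappa)$, $W=\Theta(S/k)$ and $K=\Theta(SA/k)$. Set
$$n=\min\Big\{T,\Big\lfloor\frac{\min\{L,dm/64\}}{\log K}\Big\rfloor\Big\},\qquad\epsilon=\frac1{80}\min\Big\{1,\sqrt{\frac{n\min\{K,\gamma d\}}T}\Big\},\qquad\eta^2=\frac{128\epsilon^2}{k\gamma d}.$$
By (1), $n\ge1$ and $\eta\le\epsilon$. Also $\log|\mathcal P|\le n\log K\le L$, and the hypotheses of Lemmas 4.1 and 4.2 hold. The resulting bound $H\epsilon T/64$ is $\widetilde\Omega(H\min\{T,\sqrt{T\Gamma}\})$, with $\Gamma$ as in (4).

We now choose $\kappa$ and $m$. Values of $\Gamma$ are given up to logarithmic factors.

- *Hellinger.* Take $\kappa=1$ and $m=W$. Then $\Gamma=\min\{SA,d\}\min\{L,Sd\}$.
- *Total variation, $d\ge SA$.* The same choice gives $\Gamma=\min\{SAL,S^2Ad\}\ge\Gamma_{\rm TV}$.
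- *Total variation, $d<SA$.* Take $\kappa=\min\{H,\sqrt{SA/d}\}$ and $m=W$. Then
$$\Gamma=\kappa d\min\{L,Sd/\kappa\}=\min\{HdL,\sqrt{SAd}\,L,Sd^2\}\ge\Gamma_{\rm TV}.$$
- *The $\ell_2$ norm.* Take $\kappa=1$ and $m=\lceil32\iota\rceil$. Then $\Gamma=\min\{SA,Sd\}\min\{L,d\}$, which equals $\Gamma_2$ for $L\le d$.

It remains to obtain the second term of $\Gamma_{\rm H}$. Take $\kappa=\min\{H,\sqrt{SAL}\}$, $m=W$, $\eta=0$, and
$$n=\min\{T,\lfloor L/\log K\rfloor\},\qquad\epsilon=\tfrac1{80}\min\big\{1,\sqrt{\min\{nK,k\}/T}\big\}.$$
All squared Hellinger distances are at most $\epsilon^2/(2k)\le1/T$, so the Eluder dimension at scale $\alpha$ is zero. Either $nK\ge T$, or $nK=\widetilde\Omega(SAL/\kappa)=\widetilde\Omega(\kappa)$. In both cases Lemma 4.2 gives $\widetilde\Omega(H\min\{T,\sqrt{T\kappa}\})$. The harder of the two Hellinger instances proves the claim. $\square$

**Proof of the upper bounds in Theorems 3.1 and 3.2.** The bound $HT$ is trivial. We prove several bounds of the form $\Delta=\widetilde O(\sqrt{T\Gamma})$. Since $\Delta\le2T$, we may assume $\Gamma\le T$ in each.

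Below, $\beta$ and $J$ come from Lemma 4.5. Sums involving $e$ or $\sigma$ include only steps before the stopping time. We omit the indices $t,h$ where no confusion can arise.

*(a) Counts alone.* In (I) or (II), we have $e\le\min\{1,g\}$ and $\mathcal E_t\le2$. Lemma 4.5 with $\lambda=\sqrt{T\beta/(SA)}$ gives
$$\Delta\le2T\beta/\lambda+3SA\lambda+J=\widetilde O(\sqrt{TSA\beta}).$$
In (III), apply the same argument to the steps of each block. This gives $\Delta=\widetilde O(\sqrt{TS^2Ad})$.

*(b) Hellinger distance.* Use (I) if $L\le Sd$, and (II) otherwise. Then $\beta=\widetilde O(\min\{L,Sd\})$ and $z=g$.

First consider the steps with $g>\alpha$. Let $\zeta=\mathbb E\sum_tZ_t$, which is at most $\min\{T,\widetilde O(dB)\}$ by Lemma 4.4. Episodes with $Z_t=1$ contribute at most $2Z_t$ each. In the other episodes, use (3) and Cauchy–Schwarz. The total contribution is at most
$$2\sqrt{7T\zeta}+2\zeta=\widetilde O(\sqrt{Td\beta}).$$

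Now consider the steps with $g\le\alpha$. Any set of steps whose expected sum of $g^2$ is $y$ contributes at most $2\sqrt{7Ty}+y$. Since $y\le HT\alpha^2=H$, these steps contribute $O(\sqrt{TH})$.

Alternatively, put $\Gamma=\sqrt{SA\beta}\le T$, $R=\sqrt{T\Gamma}$ and $\lambda=T\beta/R\ge1$. Exceptional episodes contribute at most $2R$. In the other episodes, separating fresh and non-fresh steps gives
$$y\le3SA\lambda\alpha^2+\alpha J=3\Gamma^2/R+\widetilde O(\Gamma)=\widetilde O(\Gamma).$$
So the steps with $g\le\alpha$ also contribute $\widetilde O(R)$. Together with (a), this gives $\Delta=\widetilde O(\sqrt{T\Gamma_{\rm H}})$.

For the remaining cases, $d\ge H$. Let $Z_t'=\min\{1,\sum_{h\in G}z_{t,h}^2\}\le Z_t+H/T$. Lemma 4.4 gives
$$\zeta':=\mathbb E\sum_tZ'_t=\widetilde O(d\beta).$$

*(c) The Eluder dimension alone.* For total variation, $e\le z$. In (I), this implies $\mathcal E_t\le2\sqrt{HZ'_t}$, and hence $\Delta=\widetilde O(\sqrt{THdL})$.

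In (III), the steps of $G_w$ likewise contribute at most
$$2\sqrt{T|G_w|\zeta'}=\widetilde O\big(\sqrt{T\cdot(S/w)\cdot d\cdot wd}\big).$$
Summing over the blocks gives $\Delta=\widetilde O(\sqrt{TSd^2})$.

For $\ell_2$ in (I), we have $e_{t,h}\le\sqrt{|S_{h+1}|}\,z_{t,h}$. So $\mathcal E_t\le2\sqrt{SZ'_t}$ and $\Delta=\widetilde O(\sqrt{TSdL})$.

*(d) Interpolation for total variation.* Use (I), so that $z$ is a total variation distance and $g$ is a Hellinger distance. By (a), we may assume $d\le SA$. Put
$$R=(SAd)^{1/4}\sqrt{T\beta}\le T,\qquad\lambda=T\beta/R\ge1 .$$

Episodes that are exceptional or have $Z'_t=1$ contribute at most $2R+2\zeta'$. This is $\widetilde O(R)$, because $\zeta'\le\sqrt{T\zeta'}=\widetilde O(\sqrt{Td\beta})$.

Over the remaining episodes, the expected sum of $z^2$ is at most $\zeta'$. By Cauchy–Schwarz, their fresh steps contribute at most
$$\sqrt{3SA\lambda\zeta'}=\widetilde O\big(\sqrt{R^3/T}\big)=\widetilde O(R).$$
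At their non-fresh steps, (3) gives
$$e\le\min\{z,2\sigma g\}+\min\{z,g^2\}\le\sqrt2\,(z^2)^{1/4}(\sigma^2)^{1/4}g^{1/2}+(z^2)^{1/3}g^{2/3}.$$
By Hölder's inequality, the expected sum over these steps is at most
$$\sqrt2\,\zeta'^{1/4}(7T)^{1/4}J^{1/2}+\zeta'^{1/3}J^{2/3}=\widetilde O\big(R+(R^4/T)^{1/3}\big)=\widetilde O(R).$$
Thus $\Delta=\widetilde O((SAd)^{1/4}\sqrt{TL})$.

Parts (a), (c) and (d) cover every term of $\Gamma_{\rm TV}$ and $\Gamma_2$, and the learner uses the configuration of the smallest term. For all three metrics, the resulting $\Gamma$ is at least the value $\Lambda$ of the chosen configuration. Lemma 4.7 therefore gives the stated upper bounds, including the additive term for unknown rewards. $\square$
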